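\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\begin{document}

\title{An Upper Bound Theorem for Random Perturbations of Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We bound the expected number of $(k-1)$-dimensional faces of $\conv\{\pm y_1x_1,\dots,\pm y_Nx_N\}$, where the $x_i$ are arbitrary vectors spanning $\R^n$ and the $y_i$ are random. If the $y_i$ are independent and each $|y_i|^{-p}$ has a non-increasing density, $p\geq1$, this number is at most $(\frac{Cn}{kp})^{k(1+p/2)}$ for $kp\leq n$ and at most $(\frac{Ckp}{n})^{(n-1)/2}$ for $kp\geq n$. The bounds do not involve $N$ and are best possible for all $n,k,p$, up to the absolute constant $C$. We deduce worst-case estimates of the same kind for $p$-stable perturbations, $1\leq p<2$, and, when $k\log(N/n)\geq n$, for Gaussian perturbations and those uniform on the sphere or on an $\ell_r^N$-ball, $1\leq r<\infty$. There the constants depend on $p$ and $r$, respectively.
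\end{abstract}

\maketitle

\section{Introduction and notation}

The largest possible number of faces of a polytope with $N$ vertices in $\R^n$ was found by McMullen in 1970 \cite{M}. For fixed $n$, the extremal polytopes in his upper bound theorem have of the order of $N^{\lfloor n/2\rfloor}$ facets. Random polytopes stay far below this. When $n$ and $N/n$ are large, the convex hull of $N$ Gaussian points has on average $((4\pi+o(1))\log(N/n))^{(n-1)/2}$ facets \cite{BLR} (see \cite{BP} for recent results on log-concave points).

The smoothed analysis of Spielman and Teng \cite{ST} asks how much of the worst case survives a random perturbation of the input. For convex hulls under additive noise this was studied in \cite{DS} and \cite{DGGT}, where the dimension is fixed and the bounds grow with $N$.

With smoothed analysis as one motivation, Alonso-Guti\'errez and Prochno \cite{AP} considered a different perturbation, in which every vertex is multiplied by a random scalar. They estimated the mean width of the resulting polytope when the vertices are isotropic log-concave random vectors and the vector of scalars is Gaussian, $p$-stable, or uniform on the sphere or on an $\ell_r^N$-ball. In the polar picture, this perturbation changes the right-hand side of a system of linear inequalities and leaves the matrix untouched. Perturbations of the right-hand side are used by linear programming solvers, and their effect on the length of simplex paths is analyzed in \cite{KS} and \cite{BBHK}.

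Here we determine the smoothed combinatorial complexity in the model of \cite{AP}. The vertices are arbitrary, the faces may have any dimension, and all constants are independent of $n$ and $N$.

We begin with the definitions. Throughout, $n\geq2$, $1\leq k\leq n$, and $x_1,\dots,x_N$ are vectors that span $\R^n$. For $y\in\R^N$ let
$$
K_{N,y}:=\conv\{\pm y_1x_1,\dots,\pm y_Nx_N\},
$$
and let $f_j$ denote the number of $j$-dimensional faces of a polytope.

Let $p,A\geq1$. A random variable $y\neq0$ is called \emph{$(p,A)$-regular} if $|y|^{-p}$ has a density $h$ on $(0,\infty)$ with
$$
h(s')\leq A\,h(s)\qquad\text{whenever } s\leq s',
$$
and \emph{$p$-regular} if $A=1$. The basic example is the Pareto variable with exponent $p$, given by $\Pro(y>t)=t^{-p}$ for $t\geq1$. Another one is $e^{\zeta/p}$, with $\zeta$ a standard two-sided exponential variable. For large $p$ one should therefore think of a relative error of size $1/p$.

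The main result is the following upper bound theorem.

\begin{thm}\label{THM_main}
Let $p\geq1$ and let $y_1,\dots,y_N$ be independent $(p,A)$-regular random variables. Then, for every $N$ and all $x_1,\dots,x_N$,
$$
\E f_{k-1}(K_{N,y})\leq
\begin{cases}
\left(\dfrac{C_A\,n}{kp}\right)^{k\left(1+\frac p2\right)} & \text{if } kp\leq n,\\[3mm]
\left(\dfrac{C_A\,kp}{n}\right)^{\frac{n-1}{2}} & \text{if } kp\geq n,
\end{cases}
$$
where $C_A$ depends only on $A$. Conversely, for all $n,k$ and $p\geq 1$ there are $N$ and $x_1,\dots,x_N$ for which independent Pareto variables with exponent $p$ satisfy the reverse inequality, with an absolute constant $c>0$ in place of $C_A$.
\end{thm}

For instance, let $p\leq n$. However many inequalities $|\langle x_i,u\rangle|\leq1$ we start with, on average at most $(Cn/p)^{1+p/2}$ of them are irredundant after a $p$-regular perturbation. The symmetry of $K_{N,y}$ cannot be dropped, since positive scalars do not change the cone generated by the $x_i$.

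For facets we also identify the constant. It tends to $2\pi$ when both $n$ and $p$ tend to infinity.

\begin{thm}\label{THM_facets}
Let $p\geq1$ and $m=\min\{n,p\}$. Then
$$
\frac{2}{\sqrt{n+1}}\,(2\pi p)^{\frac{n-1}2}\leq\sup\E f_{n-1}(K_{N,y})\leq\sup\left(\E f_{n-1}(K_{N,y})^2\right)^{\frac12}\leq(10m)^{\frac nm}(2\pi p)^{\frac{n-1}2},
$$
where the suprema run over $N$, over $x_1,\dots,x_N$ and over all independent $p$-regular $y_1,\dots,y_N$.
\end{thm}

The next two theorems concern the four kinds of perturbation considered in \cite{AP}. In the stable case the number of points again plays no role.

\begin{thm}\label{THM_stable}
Let $1\leq p<2$ and let $\xi$ have independent standard symmetric $p$-stable coordinates. There are constants $c_p,C_p>0$, depending only on $p$, such that
$$
\left(\frac{c_p\,n}{k}\right)^{k\left(1+\frac p2\right)}\leq\sup_{N,\,x_1,\dots,x_N}\E f_{k-1}(K_{N,\xi})\leq\left(\frac{C_p\,n}{k}\right)^{k\left(1+\frac p2\right)}.
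$$
\end{thm}

The other three behave like regular perturbations with $p$ of order $\log(N/n)$.

\begin{thm}\label{THM_Gaussian}
Let $y$ be uniformly distributed on the unit ball of $\ell_r^N$, $1\leq r<\infty$, or let $r=2$ and let $y$ be standard Gaussian in $\R^N$ or uniformly distributed on $S^{N-1}$. There are absolute constants $c,C>0$ such that, if $k\log(N/n)\geq n$, then
$$
\left(\frac{ck}{n}\log\frac Nn\right)^{\frac{n-1}2}\leq\sup_{x_1,\dots,x_N}\E f_{k-1}(K_{N,y})\leq\left(\frac{Crk}{n}\log\frac Nn\right)^{\frac{n-1}2}.
$$
\end{thm}

Thus one Gaussian scalar per vertex brings any symmetric polytope down to the facet number of a Gaussian polytope, up to a factor $C^n$. In this sense the random polytopes of \cite{AP} are already a worst case.

\begin{cor}\label{COR_logconcave}
Let $x_1,\dots,x_N$ be independent copies of an isotropic log-concave random vector in $\R^n$, $en\leq N\leq e^{\sqrt n}$, and let $G$ be an independent standard Gaussian vector in $\R^N$. Then
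$$
\left(\E f_{n-1}(K_{N,G})\right)^{\frac{2}{n-1}}\sim\log\frac Nn.
$$
\end{cor}

The earlier results closest to Theorem \ref{THM_main} concern the zero cell of a Poisson hyperplane process with distance exponent $p$. Its hyperplanes are $\{u:\langle\theta,u\rangle=t\}$, where $(\theta,t)$ runs over a Poisson process on $S^{n-1}\times(0,\infty)$ with intensity $d\varphi(\theta)\,t^{p-1}dt$. For rotation invariant $\varphi$ the expected face numbers were studied in \cite{HHRT}, \cite{KTZ} and \cite{Ka}. For example, when $p=1$ the expected number of facets is asymptotic to $\sqrt{2\pi/3}\,n^{3/2}$ \cite{Ka}. For general even $\varphi$ and $p=1$, Schneider derived the sharp upper bound for the expected number of vertices from the Blaschke--Santal\'o inequality (see \cite[Section 10.4]{SW}). We obtain a bound for all faces and all $p\geq1$.

\begin{cor}\label{COR_zero}
Let $p\geq1$ and let $\varphi$ be a finite even measure that is not concentrated on a great subsphere. Then the expected number of $(n-k)$-dimensional faces of the zero cell satisfies the upper bound of Theorem \ref{THM_main} with an absolute constant.
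\end{cor}

The proof of Theorem \ref{THM_main} converts the number of faces into a sum of weighted volumes of $k$-dimensional projections of a convex body. These volumes are governed by the maxima of the polynomials $\prod_{i\in J}\langle x_i,\cdot\rangle$, $|J|=k$. The main step is to dominate all these maxima by averages with respect to one measure that does not depend on $J$. We need three different measures, according to the range of $k$ and $p$.

Section \ref{Preliminaries} collects the tools. The upper bounds are proved in Section \ref{Upper}, the lower bounds in Section \ref{Lower}, and the two corollaries in Section \ref{Applications}.

The letters $c,C$ stand for positive absolute constants, and a subscript indicates dependence on a parameter. Their values may vary between occurrences. We write $a\sim b$ if $ca\leq b\leq Ca$. The symbol $|\cdot|$ is used for modulus, Euclidean norm, volume and cardinality, and $\kappa_n$ is the volume of the Euclidean unit ball. Linear functionals $\langle x,\cdot\rangle$ are extended complex linearly to $\C^n$.

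\section{Preliminary Results}\label{Preliminaries}

We use the covering theorem of Arya, da Fonseca and Mount for symmetric bodies.

\begin{thm}[\cite{AFM}]\label{THM_cover}
Let $B\subseteq\R^n$ be an origin-symmetric convex body and $0<\varepsilon\leq1$. Then $B$ can be covered by at most $C^n\varepsilon^{-(n-1)/2}$ sets of the form $a+M$, each with its own origin-symmetric convex body $M$, such that $a+2M\subseteq(1+\varepsilon)B$.
\end{thm}

Each $a+M$ is covered by $11^n$ translates of $\frac15M$ centered in $a+M$. After changing $C$ we may therefore require $a+5M\subseteq(1+\varepsilon)B$.

The next two results are the Kiefer--Wolfowitz form of John's theorem and Lewis' change of density.

\begin{thm}[\cite{KW}]\label{THM_design}
For every $d$-dimensional space of continuous real functions on a compact set $B$ there is a probability measure $\mu$ on $B$ such that $\max_BF^2\leq d\int F^2d\mu$ for all $F$ in the space.
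\end{thm}

\begin{thm}[\cite{L}]\label{THM_Lewis}
Let $p\geq1$ and let $x_1,\dots,x_N$ be non-zero vectors spanning $\R^n$. After an invertible linear map, $x_i=w_i^{1/p}\theta_i$ with $w_i>0$, $\theta_i\in S^{n-1}$ and $\sum_iw_i\,\theta_i\otimes\theta_i=\mathrm{Id}$.
\end{thm}

We also need Tropp's consequence of Lieb's concavity theorem, and Gordon's inequality.

\begin{thm}[\cite{T}, Lemma 3.4]\label{THM_Tropp}
Independent random symmetric matrices $H_1,\dots,H_N$ with finite $\E e^{H_i}$ satisfy $\E\tr\exp(\sum_iH_i)\leq\tr\exp(\sum_i\log\E e^{H_i})$.
\end{thm}

\begin{thm}[\cite{G}]\label{THM_Gordon}
Let $S\subseteq S^{N-1}$ be closed and non-empty, let $\mathbf X$ be an $n\times N$ standard Gaussian matrix and $G$ a standard Gaussian vector in $\R^N$. Then
$$
\E\min_{v\in S}|\mathbf Xv|\geq\sqrt{2n/\pi}-\E\max_{v\in S}\langle G,v\rangle.
$$
\end{thm}

Volumes will be estimated with the following lemma.

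\begin{lemma}\label{LEM_volume}
a) Let $W$ be uniformly distributed on an origin-symmetric convex body $M\subseteq\R^n$, let $\Lambda:\R^n\to\R^k$ be linear and $\sigma_i=\E|(\Lambda W)_i|$. Then
$$
|\Lambda M|\leq\binom nk(2e)^k\prod_{i=1}^k\sigma_i.
$$
b) Every origin-symmetric convex body $L\subseteq\R^k$ satisfies $|L|\leq(2e^2)^k\max_{t\in L}\prod_{i}|t_i|$.
\end{lemma}

\begin{proof}
a) We may assume that $\Lambda$ is onto. The density $h$ of $\Lambda W$ is even and log-concave, so it is maximal at $0$. The Rogers--Shephard inequality for sections and projections \cite{RS} says that $h(0)|\Lambda M|\leq\binom nk$. By Jensen's inequality,
$$
e^{-k}\leq\int e^{-\sum_i|t_i|/\sigma_i}h(t)\,dt\leq h(0)\prod_i2\sigma_i.
$$

b) Let $W$ be uniform on $L$ and $\sigma_i=\E|W_i|$. The density $h_i$ of $|W_i|$ is non-increasing and log-concave. Hence $\Pro(|W_i|>t)\leq e^{-h_i(0)t}$, which gives $h_i\leq h_i(0)\leq1/\sigma_i$. It follows that $\E\log|W_i|\geq\sigma_i^{-1}\int_0^{\sigma_i}\log t\,dt=\log\sigma_i-1$. Thus $\max_L\prod|t_i|\geq e^{-k}\prod\sigma_i$, and we apply a) with $n=k$.
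\end{proof}

Finally, let $F$ be an entire function on $\C^n$ and $s\geq0$. Then $|F|^s$ is subharmonic on complex lines, so
\begin{equation}\label{EQ_mean}
|F(u)|^s\leq\E|F(u+Z)|^s
\end{equation}
for every random vector $Z$ whose law is invariant under complex scalars of modulus one. Let in particular $Z$ be the standard complex Gaussian vector, with density $\pi^{-n}e^{-|z|^2}$, and let $v\in\R^n$, $s>0$. Applying \eqref{EQ_mean} at the origin to $z\mapsto F(v+z)e^{-2\langle v,z\rangle/s}$ gives the classical Fock space estimate
\begin{equation}\label{EQ_Fock}
|F(v)|^s\leq e^{|v|^2}\,\E|F(Z)|^s.
\end{equation}

\section{Random Perturbations of Arbitrary Polytopes}\label{Upper}

This section contains the upper bounds in Theorems \ref{THM_main}--\ref{THM_Gaussian}. We discard the $x_i$ that vanish, put $b_i=1/|y_i|$, and work with the polar body
$$
P:=K_{N,y}^\circ=\{u\in\R^n:|\langle x_i,u\rangle|\leq b_i,\ 1\leq i\leq N\}.
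$$
Suppose that the $b_i$ are independent and have densities. Then almost surely, at every point $u$, the vectors $x_i$ with $|\langle x_i,u\rangle|=b_i$ are linearly independent. So $P$ is simple, and $f_{k-1}(K_{N,y})=f_{n-k}(P)$ is the number of pairs $(J,\epsilon)$, $|J|=k$, $\epsilon\in\{-1,1\}^J$, such that
\begin{equation}\label{EQ_face}
(\epsilon_ib_i)_{i\in J}\in\Lambda_JP,\qquad\text{where }\Lambda_Ju:=(\langle x_i,u\rangle)_{i\in J}.
\end{equation}

Because the $x_i$ are arbitrary, a variant of Khinchine's representation of unimodal laws lets us normalize the perturbation.

\begin{lemma}\label{LEM_reduction}
It suffices to prove the upper bounds in Theorems \ref{THM_main} and \ref{THM_facets} when each $U_i:=b_i^p$ takes values in $(0,1)$ and has there a density between $1/A$ and $A$ (with $A=1$ for Theorem \ref{THM_facets}).
\end{lemma}

\begin{proof}
Let $h$ be the density of $b_i^p$ and $h_*(s)=\inf_{s'\leq s}h(s')$. Then $h_*$ is non-increasing and $h=\rho h_*$ with $1\leq\rho\leq A$. Write $h_*(s)=\mu((s,\infty))$ almost everywhere, with $\mu$ a positive measure. Then $h(s)=\int\rho(s)\mathbf 1_{\{s<r\}}d\mu(r)$. Hence $b_i^p$ is distributed as $r_iU_i$ where, given $r_i$, the density of $U_i$ on $(0,1)$ is proportional to $\rho(r_i\,\cdot)$. We condition on all the $r_i$ and replace $x_i$ by $r_i^{-1/p}x_i$.
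\end{proof}

We keep this normalization until both upper bounds are proved. Define
$$
\phi(u)=\sum_{i=1}^N|\langle x_i,u\rangle|^p,\qquad B=\{u\in\R^n:\phi(u)\leq1\},\qquad F_J(u)=\prod_{i\in J}\langle x_i,u\rangle.
$$
Let $\nu$ be the measure on $\R^J$ with density $\prod_{i\in J}p|t_i|^{p-1}$, and for a convex body $L\subseteq\R^n$ set
$$
V_k(L)=\sum_{|J|=k}\nu(\Lambda_JL),\qquad S_k(L)=\sum_{|J|=k}\max_L|F_J|^p.
$$
Note that $V_k(T^{1/p}L)=T^kV_k(L)$. If $L$ is origin-symmetric, Lemma \ref{LEM_volume} b) gives
\begin{equation}\label{EQ_VS}
V_k(L)\leq(2e^2p)^kS_k(L).
\end{equation}
We will often use that $\sum_{|J|=k}\prod_{i\in J}a_i\leq\frac1{k!}(\sum_ia_i)^k$ for $a_i\geq0$.

\begin{lemma}\label{LEM_count}
For every $T>0$,
$$
\E f_{k-1}(K_{N,y})\leq(2A)^{2k}\,\E V_k(P\cap T^{1/p}B)+(4eA^2)^n\,n!\,V_n(B)\,e^{-T/(2A)}.
$$
\end{lemma}

\begin{proof}
We first count the faces of $P$ of codimension $k$ that meet $T^{1/p}B$. Fix $J$ and let $P_J\supseteq P$ be the polytope obtained by replacing $b_i$ by $1$ for $i\in J$. It is independent of $(b_i)_{i\in J}$. The laws of the vectors $(\epsilon_ib_i)_{i\in J}$, summed over $\epsilon$, are dominated by $A^k\nu$. Hence $J$ contributes at most $A^k\,\E\nu(\Lambda_J(P_J\cap T^{1/p}B))$. The event that $U_i\geq\frac12$ for all $i\in J$ is independent of $P_J$, has probability at least $(2A)^{-k}$, and implies $P_J\subseteq2^{1/p}P$. Therefore
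$$
\E\nu(\Lambda_J(P_J\cap T^{1/p}B))\leq(2A)^k\,2^k\,\E\nu(\Lambda_J(P\cap T^{1/p}B)),
$$
and summation over $J$ gives the first term.

Every other face has a vertex $u$ with $\phi(u)>T$, and a vertex lies in at most $2^n$ faces. The candidates for vertices are the points $u=\Lambda_I^{-1}((\epsilon_ib_i)_{i\in I})$, where $|I|=n$ and $\Lambda_I$ is invertible. Since $\Pro(U_j\geq s)\leq e^{-s/A}$ and $\sum_{j\notin I}|\langle x_j,u\rangle|^p\geq\phi(u)-n$, such a point belongs to $P$ with conditional probability at most $e^ne^{-\phi(u)/A}$. The measure $L\mapsto\sum_I\nu(\Lambda_IL)$ gives mass $s^nV_n(B)$ to $\{\phi\leq s\}$. So the expected number of vertices with $\phi>T$ is at most
\[
(eA)^nV_n(B)\int_T^\infty ns^{n-1}e^{-s/A}ds\leq(eA)^nV_n(B)\,(2A)^n\,n!\,e^{-T/(2A)}.\qedhere
\]
\end{proof}

For $kp\geq n$ we average over complex neighborhoods of the pieces of an economical covering.

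\begin{lemma}\label{LEM_large}
If $kp\geq n$, then $k!\,V_k(B)\leq C^n(kp/n)^{(n-1)/2}$.
\end{lemma}

\begin{proof}
Let $\varepsilon=n/(kp)$. By Theorem \ref{THM_cover} it is enough to show that $k!\,V_k(a+M)\leq C^n$ whenever $M$ is an origin-symmetric convex body with $a+5M\subseteq(1+\varepsilon)B$. Let $W$ be uniform on $M$ and $\sigma_i=\E|\langle x_i,W\rangle|$. By Lemma \ref{LEM_volume} a),
$$
\nu(\Lambda_J(a+M))\leq2^n(2e)^k\Big(\prod_{i\in J}p\sigma_i\Big)\max_{a+M}|F_J|^{p-1}.
$$
Consider the convex body
$$
\mathcal M=\{z\in\C^n:\operatorname{Re}(\zeta z)\in M\text{ for all }|\zeta|=1\}.
$$
It contains $M$, so $u+\mathcal M\subseteq a+2\mathcal M$ for every $u\in a+M$. Let $Z$ be uniform on $a+2\mathcal M$. Applying \eqref{EQ_mean} with the uniform distribution on $\mathcal M$ and comparing volumes, we get
$$
\max_{a+M}|F_J|^{p-1}\leq4^n\,\E|F_J(Z)|^{p-1}.
$$
Since $Z$ does not depend on $J$, we can sum and obtain
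$$
k!\,V_k(a+M)\leq8^n(2e)^k\,\E\Big(\sum_{i=1}^Np\sigma_i|\langle x_i,Z\rangle|^{p-1}\Big)^k.
$$
Write $Z=a+w_1+\sqrt{-1}\,w_2$ with $w_1,w_2\in2M$. For $w\in M$, the inequality $p\alpha^{p-1}\beta\leq(\alpha+\beta)^p$ gives
\begin{align*}
p|\langle x_i,w\rangle||\langle x_i,Z\rangle|^{p-1}&\leq\big(|\langle x_i,a+w_1\rangle|+|\langle x_i,w_2\rangle|+|\langle x_i,w\rangle|\big)^p\\
&\leq\sum_{\pm,\pm}|\langle x_i,a+w_1\pm w_2\pm w\rangle|^p.
\end{align*}
The four points $a+w_1\pm w_2\pm w$ lie in $(1+\varepsilon)B$. Summing over $i$ and averaging over $w$ yields $\sum_ip\sigma_i|\langle x_i,Z\rangle|^{p-1}\leq4(1+\varepsilon)^p$. Since $(1+\varepsilon)^{kp}\leq e^n$, the lemma follows.
\end{proof}

For $kp\leq n$ and $p\geq2$ we count the dimension of a space of polynomials. This idea, including the rounding of the exponent, is adapted from the work of Lata{\l}a and Nayar on strong and weak moments \cite{LN}.

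\begin{lemma}\label{LEM_small}
If $p\geq2$ and $kp\leq n$, then $k!\,S_k(B)\leq\big(\frac{6en}{kp}\big)^{kp/2}$.
\end{lemma}

\begin{proof}
Let $l=\lfloor p/2\rfloor\geq p/4$. All the $F_J^l$ are homogeneous polynomials of degree $kl\leq n/2$. The space of such polynomials has dimension
$$
d=\binom{n+kl-1}{kl}\leq\Big(\frac{e(n+kl)}{kl}\Big)^{kl}\leq\Big(\frac{6en}{kp}\Big)^{kl}.
$$
Let $\mu$ be the measure on $B$ from Theorem \ref{THM_design}. As $p\geq2l$, Jensen's inequality gives $\max_B|F_J|^p\leq d^{\,p/(2l)}\int|F_J|^pd\mu$. It remains to note that $\sum_J|F_J|^p\leq\phi^k/k!\leq1/k!$ on $B$.
\end{proof}

For $p<2$ it is too wasteful to replace $P$ by $T^{1/p}B$. Indeed, $T$ will be of order $n$, and for the standard basis $TV_1(B)$ is then of order $n^2$. We enclose $P$ in a random ellipsoid instead. In the next two lemmas the $x_i$ are in the position of Theorem \ref{THM_Lewis}, so that $\sum_iw_i=n$. This is no restriction, because the quantities in Lemma \ref{LEM_count} are linearly invariant.

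\begin{lemma}\label{LEM_ellipsoid}
Let $1\leq p\leq2$. There are a random positive definite matrix $Q$ and a random $R>0$ such that $\langle Qu,u\rangle\leq R^2$ on $P$, $\E e^{R^2}\leq e^{4An}$, and
$$
\E\det(\mathrm{Id}+\delta Q^{-1})^4\leq e^{C_A\delta n}\qquad\text{for all }0<\delta\leq1.
$$
\end{lemma}

\begin{proof}
Let $\tau_i=U_i/w_i$, so that $P=\{u:|\langle\theta_i,u\rangle|^p\leq\tau_i\text{ for all }i\}$. Put
$$
\omega_i=\min\{1,\tau_i^{-2}\},\qquad Q=\sum_i\omega_i\tau_i^{-2/p}\,\theta_i\otimes\theta_i,\qquad R^2=\sum_i\omega_i.
$$
The first assertion is immediate. The density of $\tau_i$ is at most $Aw_i$, so $\E e^{\omega_i}\leq1+2\E\omega_i\leq1+4Aw_i$. This gives the second.

For $t\geq1$ let $\eta_i=(t/\tau_i)\mathbf 1_{\{\tau_i\leq t\}}$ and $H_t=\sum_i\eta_i\,\theta_i\otimes\theta_i$. Since $1\leq2/p\leq2$, we have $Q\succeq t^{-4}H_t$. If $tw_i\leq1$, then $\eta_i\geq1$ with probability at least $tw_i/A$. If $tw_i>1$, then $\eta_i\geq tw_i$ surely. In both cases
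$$
\E e^{-\eta_i}\leq e^{-tw_i/(2A)}.
$$
To control several small eigenvalues of $H_t$ at once we pass to exterior powers (compare \cite{H}). Let $\Pi_i$ be the derivation of $\bigwedge^j\R^n$ induced by $\theta_i\otimes\theta_i$. It is the orthogonal projection onto $\theta_i\wedge\bigwedge^{j-1}\R^n$, and $\sum_iw_i\Pi_i=j\,\mathrm{Id}$. In particular $\log\E e^{-\eta_i\Pi_i}=(\log\E e^{-\eta_i})\Pi_i$, and Theorem \ref{THM_Tropp} yields
$$
\E\tr\exp\Big(-\sum_i\eta_i\Pi_i\Big)\leq\binom nje^{-jt/(2A)}.
$$
The eigenvalues of $\sum_i\eta_i\Pi_i$ are the sums of $j$ eigenvalues of $H_t$ with distinct indices. Let $n_t$ be the number of eigenvalues of $H_t$ that do not exceed $t/(4A)$. Then $\E\binom{n_t}j\leq\binom nje^{-jt/(4A)}$, and hence
\begin{equation}\label{EQ_eigen}
\E(1+\beta)^{n_t}\leq\exp\big(n\beta e^{-t/(4A)}\big)\qquad(\beta\geq0).
\end{equation}
At most $n_t$ eigenvalues of $Q^{-1}$ exceed $4At^3$. With $a_l=4A\,8^{l+1}$ we get
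$$
\det(\mathrm{Id}+\delta Q^{-1})\leq(1+4A\delta)^n\prod_{l\geq0}(1+\delta a_l)^{n_{2^l}}.
$$
We apply H\"older's inequality with exponents $m_l=(l+1)(l+2)$, whose reciprocals add up to $1$. By convexity, $(1+\delta a_l)^{4m_l}-1\leq\delta(1+a_l)^{4m_l}$. So \eqref{EQ_eigen} gives
$$
\log\E\det(\mathrm{Id}+\delta Q^{-1})^4\leq\delta n\Big(16A+\sum_{l\geq0}(1+a_l)^{4m_l}e^{-2^l/(4A)}\Big).
$$
The series converges, since $m_l\log(1+a_l)\leq C_A(l+1)^3$.
\end{proof}

\begin{lemma}\label{LEM_heavy}
If $1\leq p\leq2$ and $T>0$, then
$$
k!\,\E S_k(P\cap T^{1/p}B)\leq C_A^k\Big(T^k+n^k\Big(\frac nk\Big)^{kp/2}\Big).
$$
\end{lemma}

\begin{proof}
Let $L=P\cap T^{1/p}B$, $\delta=k/n$ and $\Delta=\det(\mathrm{Id}+\delta Q^{-1})\geq1$. For the moment the perturbation is fixed.

Let $E$ be the span of the eigenvectors of $Q$ with eigenvalues $\lambda_j<\delta$. Choose a maximal set $\mathcal N\subseteq L$ whose orthogonal projections onto $E$ have mutual distances larger than $2R/\sqrt\delta$. These projections lie in an ellipsoid with semiaxes $R/\sqrt{\lambda_j}>R/\sqrt\delta$. Comparing volumes in $E$,
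$$
|\mathcal N|\leq\prod_{\lambda_j<\delta}2\sqrt{\delta/\lambda_j}\leq\Delta.
$$
For $u\in L$ there is $a\in\mathcal N$ such that the component of $v=u-a$ in $E$ has norm at most $2R/\sqrt\delta$. The same bound holds for the component in $E^\perp$, because $\langle Qv,v\rangle\leq4R^2$. Thus $\langle(Q+\delta\,\mathrm{Id})v,v\rangle\leq12R^2$, that is,
$$
|\Sigma^{-1/2}v|^2\leq12k,\qquad\text{where }\Sigma=\frac{R^2}k(Q+\delta\,\mathrm{Id})^{-1}.
$$
Let $W=\Sigma^{1/2}Z$ with $Z$ standard complex Gaussian. By \eqref{EQ_Fock} we have $|F_J(u)|^p\leq e^{12k}\,\E_Z|F_J(a+W)|^p$, and so
$$
k!\,S_k(L)\leq e^{12k}\sum_{a\in\mathcal N}\E_Z\,\phi(a+W)^k.
$$
By H\"older's inequality $\phi(W)\leq n^{1-p/2}|W|^p$, and therefore
$$
\phi(a+W)^k\leq4^k\big(T^k+n^{k(1-p/2)}|W|^{kp}\big).
$$
For $s=k\delta/R^2$ we have $\E_Ze^{s|W|^2}=\det(\mathrm{Id}-s\Sigma)^{-1}=\Delta$. Hence $\E_Z|W|^{2k}\leq k!\,s^{-k}\Delta\leq(R^2/\delta)^k\Delta$, and $\E_Z|W|^{kp}\leq(R^2/\delta)^{kp/2}\Delta$. Altogether,
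$$
k!\,S_k(L)\leq C^k\Delta^2\Big(T^k+n^k\Big(\frac{R^2}k\Big)^{kp/2}\Big).
$$
Now we take the expectation over the perturbation. Lemma \ref{LEM_ellipsoid} gives $\E\Delta^4\leq C_A^k$ and $\Pro(R^2>4An+t)\leq e^{-t}$. As $kp\leq2n$, the latter implies $\E R^{2kp}\leq(6An)^{kp}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The upper bounds can now be assembled.

\begin{proof}[Proof of the upper bound in Theorem \ref{THM_main}]
Let $m=\min\{p,n/k\}$. Lemma \ref{LEM_large} with $k=n$ gives $n!\,V_n(B)\leq C^np^{(n-1)/2}$. Take $T=C_An\log(em)$ with $C_A$ large enough. Then the second term in Lemma \ref{LEM_count} is at most
$$
(p/m)^{(n-1)/2}=\max\{1,kp/n\}^{(n-1)/2},
$$
and only the first term remains to be estimated.

If $kp\geq n$, the first term is at most $(2A)^{2k}T^kV_k(B)$. Since $T^k/k!\leq C_A^k(en/k)^{2k}\leq C_A^n$, the claim follows from Lemma \ref{LEM_large}.

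If $kp\leq n$, we use \eqref{EQ_VS}, together with Lemma \ref{LEM_small} for $p\geq2$ and Lemma \ref{LEM_heavy} for $p\leq2$. In both cases the first term is at most
$$
\Big(C_A\,p\log(ep)\,\frac nk\Big)^k\Big(\frac{6en}{kp}\Big)^{kp/2}.
$$
Since $p^2\log(ep)\leq C^p$, this is the asserted bound.
\end{proof}

Facets admit a direct argument. It compares vertices of $P$ with points that violate exactly $n$ inequalities, in the spirit of Clarkson and Shor \cite{CS}.

\begin{proof}[Proof of the upper bound in Theorem \ref{THM_facets}]
By Lemma \ref{LEM_reduction} we may assume that the $b_i^p$ are uniform on $(0,1)$. Write $K=K_{N,y}$, and for a facet $F$ of $K$ let $v_F=|\conv(F\cup\{0\})|$. Since $\sum_Fv_F=|K|$, the Cauchy--Schwarz inequality gives $f_{n-1}(K)^2\leq\sum_F|K|/v_F$.

Put $t_i=|\langle x_i,u\rangle|$. The facet polar to a vertex $u=\Lambda_I^{-1}((\epsilon_ib_i)_{i\in I})$ has $v_F=|\det\Lambda_I|/(n!\prod_{i\in I}t_i)$. Changing variables from $(\epsilon_ib_i)_{i\in I}$ to $u$, the determinant cancels, and we obtain
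$$
\E\sum_F\frac{|K|}{v_F}=n!\int_{\R^n}\sum_I\Big(\prod_{i\in I}p\,t_i^p\,\mathbf 1_{\{t_i\leq1\}}\Big)\,\E\Big[|K^{I,u}|\,\mathbf 1_{\{b_j\geq t_j,\ j\notin I\}}\Big]du.
$$
Here $I$ runs over the sets for which $\Lambda_I$ is invertible, and $K^{I,u}$ is $K$ with $b_i$ replaced by $t_i$ for $i\in I$.

Fix $\lambda>1$. Let $\Omega_{I,u}$ be the event that $t_i/\lambda\leq b_i<t_i$ for $i\in I$ and $b_j\geq t_j$ for $j\notin I$. If $t_i\leq1$, then $\Pro(t_i/\lambda\leq b_i<t_i)=(1-\lambda^{-p})t_i^p$. Also $K\supseteq K^{I,u}$ on $\Omega_{I,u}$. So the $I$-th summand is at most
$$
\Big(\frac p{1-\lambda^{-p}}\Big)^n\,\E\big[|K|\,\mathbf 1_{\Omega_{I,u}}\big].
$$
For fixed $u$ the events $\Omega_{I,u}$ are disjoint, and each implies $u\in\lambda P\setminus P$. By the Blaschke--Santal\'o inequality, $n!\,|K||P|\leq n!\,\kappa_n^2\leq(2\pi)^n$. Hence
$$
\E f_{n-1}(K)^2\leq\Big(\frac{2\pi p}{1-\lambda^{-p}}\Big)^n(\lambda^n-1).
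$$
Take $\lambda^p=1+m$, with $m=\min\{n,p\}$. The right-hand side is $(2\pi p)^{n-1}$ times
$$
2\pi p\Big(1+\frac1m\Big)^n\big((1+m)^{n/p}-1\big).
$$
If $p\geq n$, then $(1+n)^{n/p}-1\leq n^2/p$ and this factor is at most $2\pi en^2$. If $p\leq n$, it is at most $2\pi p(e(1+p))^{n/p}$. Both quantities are at most $(10m)^{2n/m}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{THM_stable} and \ref{THM_Gaussian}]
The symmetric $p$-stable density is positive, continuous, and asymptotic to a multiple of $|t|^{-p-1}$ (see \cite{Z}). Consequently, up to factors depending only on $p$,
\begin{equation}\label{EQ_stable}
\text{the density of }|\xi_i|^{-p}\text{ is comparable to }\min\{1,s^{-1-1/p}\}.
\end{equation}
So $\xi_i$ is $(p,A_p)$-regular and Theorem \ref{THM_main} applies. If $kp\geq n$, then $k\geq n/2$ and the resulting bound is at most $C_p^k$.

In Theorem \ref{THM_Gaussian}, $y$ is distributed as a random positive multiple of a vector whose coordinates are independent with density proportional to $e^{-|t|^r}$ \cite{SZ}. Face numbers are invariant under dilations. We may thus assume that the $|y_i|$ are independent with density $h(t)=e^{-t^r}/\Gamma(1+1/r)$. Let $q=\log(N/n)\geq1$ and $p=rq$. The function $t^{p+1}h(t)$ increases up to $t_0=(q+1/r)^{1/r}\leq2p$ and then decreases. Define $\tilde h=h$ on $(0,t_0]$ and $\tilde h(t)=h(t_0)(t_0/t)^{p+1}$ for $t>t_0$. Then $\tilde h\geq h$ and
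$$
\int_0^\infty\tilde h\leq1+\frac{t_0h(t_0)}p\leq1+\frac{3n}N.
$$
Since $t^{p+1}\tilde h(t)$ is non-decreasing, $\tilde h/\int\tilde h$ is the density of a $p$-regular variable. The law of $(|y_i|)_{i\leq N}$ is thus at most $e^{3n}$ times the law of $N$ independent $p$-regular variables. As $kp\geq n$, Theorem \ref{THM_main} gives the result.
\end{proof}

\begin{rmk}
By Markov's inequality, the bound in Theorem \ref{THM_main}, with a larger $C_A$, holds for $f_{k-1}(K_{N,y})$ itself with probability at least $1-e^{-\min\{n,kp\}}$.
\end{rmk}

\section{Random Perturbations of Gaussian Polytopes}\label{Lower}

All lower bounds come from one example. In this section $N\geq n$, the $x_i$ are independent standard Gaussian vectors, and the $y_i$ are independent and identically distributed, have a density, and are independent of the $x_i$. Expectations are taken over everything, so a lower bound also holds for some fixed $x_1,\dots,x_N$. We write $g$ for a further independent standard Gaussian variable.

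The first lemma tests a face at the point of its affine hull closest to the origin. A bound of this type for isotropic zero cells appears in \cite[Corollary 3.4]{HHRT}.

\begin{lemma}\label{LEM_closest}
Let $\psi(t)=\Pro(|y_1g|>t)$ and $b=(b_1,\dots,b_k)$. Let $\chi^2$ be an independent chi-square variable with $n-k+1$ degrees of freedom. Then
$$
\E f_{k-1}(K_{N,y})\geq2^k\binom Nk\,\E\big(1-\psi(\chi/|b|)\big)^N.
$$
\end{lemma}

\begin{proof}
Let $J=\{1,\dots,k\}$. The shortest solution $u$ of $\Lambda_Ju=b$ satisfies $|u|^2=\langle(\Lambda_J\Lambda_J^{T})^{-1}b,b\rangle$. By rotation invariance, given $b$, the ratio $|b|/|u|$ is distributed as the distance from $x_1$ to the span of $x_2,\dots,x_k$, that is, as $\chi$. Given $u$, the other inequalities are violated independently, each with probability $\psi(1/|u|)$. If none is violated, then \eqref{EQ_face} holds. All pairs $(J,\epsilon)$ contribute equally.
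\end{proof}

In the next two proofs $s=(n-k-1)/2$. If $k<n$, then $s\geq0$ and $\Gamma(1+s)\leq(n/2)^s$.

\begin{lemma}\label{LEM_Pareto}
Let the $y_i$ be Pareto with exponent $p\geq1$. Then $\liminf_{N\to\infty}\E f_{k-1}(K_{N,y})$ is at least $(kp/n)^{(n-1)/2}$. For $k=n$ it is at least $\frac2{\sqrt{n+1}}(2\pi p)^{(n-1)/2}$.
\end{lemma}

\begin{proof}
We have $\psi(t)\leq t^{-p}\,\E|g|^p$, and the $v_i=Nb_i^p$ are uniform on $(0,N)$. By Lemma \ref{LEM_closest} and Fatou's lemma, the lower limit is at least
\begin{align*}
\frac{2^k}{k!}\,\E\int_{\R_+^k}\exp\Big(-\frac{\E|g|^p}{\chi^p}\Big(\sum_iv_i^{2/p}\Big)^{p/2}\Big)dv
&=2^k\,\frac{\E\chi^{kp}}{(\E|g|^p)^k}\,\frac{\Gamma(1+\frac p2)^k}{\Gamma(1+\frac{kp}2)}\\
&=\bigg(\frac{2\sqrt\pi\,\Gamma(1+\frac p2)}{\Gamma(\frac{p+1}2)}\bigg)^k\frac{\Gamma(1+\frac{kp}2+s)}{\Gamma(1+s)\,\Gamma(1+\frac{kp}2)}.
\end{align*}
Recall that $\sqrt x\leq\Gamma(x+1)/\Gamma(x+\frac12)\leq\sqrt{x+\frac12}$. So the first factor in the last line is at least $(2\pi p)^{k/2}$. If $k<n$, the second is at least $(kp/n)^s$, by log-convexity of $\Gamma$. If $k=n$, it is at least $\sqrt{2/(\pi(np+1))}$. Both claims follow.
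\end{proof}

\begin{lemma}\label{LEM_light}
Suppose that $t\mapsto\Pro(|y_1|\geq t)$ is log-concave on $[0,\infty)$ and that $q=\log(N/n)\geq1$. Then $\E f_{k-1}(K_{N,y})\geq(ckq/n)^{(n-1)/2}$.
\end{lemma}

\begin{proof}
Since $f_{k-1}\geq1$, we may assume that $q$ exceeds a large absolute constant. Let $\Psi(x)=\Pro(|g|>x)\leq\min\{1,1/x\}e^{-x^2/2}$, and choose $t$ with $\psi(t)=\E\Psi(tb_1)=e^{-q}$. Then
$$
\Pro(|y_1|\geq t/\sqrt q)\leq e^{-q}/\Psi(\sqrt q)\leq e^{-q/4}.
$$
Log-concavity gives $\Pro(tb_1\leq\sqrt q/8)\leq e^{-2q}$. Also $\Psi(2\sqrt q)\leq e^{-2q}$. So the events $\Omega_i=\{\sqrt q/8\leq tb_i\leq2\sqrt q\}$ satisfy $\E[\Psi(tb_i)\mathbf 1_{\Omega_i}]\geq e^{-q}/2$, and therefore
$$
\E\big[e^{-t^2b_i^2/2}\,\mathbf 1_{\Omega_i}\big]\geq\frac{\sqrt q}{16}\,\frac nN.
$$
On $\Omega_1\cap\dots\cap\Omega_k$ the number $z=t^2|b|^2/2$ lies in $[kq/128,2kq]$. For such $z$,
$$
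\Pro(\chi^2\geq2z)\geq\frac1{\Gamma(1+s)}\int_z^{z+1}x^se^{-x}dx\geq c^n\Big(\frac{kq}n\Big)^se^{-z}.
$$
Consequently $\Pro(\chi/|b|\geq t)\geq c^n(kq/n)^s\,q^{k/2}(n/N)^k$. On the event $\{\chi/|b|\geq t\}$ we have $(1-\psi(\chi/|b|))^N\geq(1-n/N)^N\geq4^{-n}$. Since $\binom Nk(n/N)^k\geq1$ and $q\geq kq/n$, Lemma \ref{LEM_closest} gives the claim.
\end{proof}

When $kp$ is much smaller than $n$, the closest point loses a factor of about $(n/k)^k$. In that range we use Gordon's inequality, in the way familiar from sparse recovery \cite{CRPW}.

\begin{lemma}\label{LEM_Gordon}
Let $a,p\geq1$. Suppose that $\Pro(b_1\leq t)\leq at^p$ for all $t>0$ and that $\Pro(b_1\leq1)\geq1/a$. Then for some $N$,
$$
\E f_{k-1}(K_{N,y})\geq\Big(\frac{c_a\,n}{kp}\Big)^{k(1+p/2)}.
$$
\end{lemma}

\begin{proof}
We may assume that $n/(kp)$ exceeds a large constant depending on $a$. Put
$$
\tau^2=\frac n{8k},\qquad N=\Big\lfloor\frac{n\tau^p}{24a(3p)^{1+p/2}}\Big\rfloor.
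$$
Then $N\geq n\geq24k$, and $N\,\E(|g|-\tau b_1)_+^2\leq Na\tau^{-p}\,\E|g|^{p+2}\leq n/24$.

Let $J=\{1,\dots,k\}$. By Markov's inequality, with probability at least $a^{-k}/2$ we have $b_i\leq1$ for $i\in J$ and $\sum_{j\notin J}\E_g(|g|-\tau b_j)_+^2\leq n/12$. Fix such $b_1,\dots,b_N$ and define
\begin{align*}
D&=\{z\in\R^N:z_i=b_i\text{ for }i\in J,\ |z_j|\leq b_j\text{ for }j\notin J\},\\
S&=\{v\in S^{N-1}:\langle v,z\rangle\leq0\text{ for all }z\in D\}.
\end{align*}
Let $\mathbf X$ be the matrix with columns $x_i$. If \eqref{EQ_face} fails for $\epsilon=(1,\dots,1)$, the range of $\mathbf X^T$ misses $D$. By separation, $\mathbf Xv=0$ for some $v\in S$. On the other hand, $\max_{v\in S}\langle G,v\rangle\leq\operatorname{dist}(G,\tau D)$ and
$$
\E\operatorname{dist}(G,\tau D)^2\leq k(1+\tau^2)+\frac n{12}\leq\frac n4.
$$
Theorem \ref{THM_Gordon} gives $\E\min_S|\mathbf Xv|\geq0.29\sqrt n$. This minimum is a $1$-Lipschitz function of $\mathbf X$, so by Gaussian concentration it vanishes with probability at most $e^{-n/25}\leq\frac12$. Summing over $(J,\epsilon)$,
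$$
\E f_{k-1}(K_{N,y})\geq\frac14\Big(\frac2a\Big)^k\binom Nk\geq\frac14\Big(\frac{2N}{ak}\Big)^k.
$$
Finally, $\frac Nk\geq\frac1{6a}\big(\frac n{24kp}\big)^{1+p/2}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{THM_main}--\ref{THM_Gaussian}]
For Theorem \ref{THM_main} we use Lemma \ref{LEM_Gordon} with $a=1$ if $kp\leq n$, and Lemma \ref{LEM_Pareto} if $kp\geq n$. The latter lemma also gives Theorem \ref{THM_facets}. By \eqref{EQ_stable}, Lemma \ref{LEM_Gordon} applies to $p$-stable variables with $a$ depending only on $p$, which gives Theorem \ref{THM_stable}. Theorem \ref{THM_Gaussian} follows from Lemma \ref{LEM_light}, applied to independent $y_i$ with density proportional to $e^{-|t|^r}$.
\end{proof}

\section{Log-concave Random Polytopes and Poisson Zero Cells}\label{Applications}

\begin{proof}[Proof of Corollary \ref{COR_logconcave}]
The upper bound follows from Theorem \ref{THM_Gaussian} by conditioning on the $x_i$. For the lower bound we may assume that $q=\log(N/n)$, and hence $n$, is large. Let $G=(g_1,\dots,g_N)$ and $m=\lceil\sqrt{nN}\rceil$.

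Since $\Pro(|g_1|\geq\sqrt q/2)\geq e^{-q/4}$, with probability at least $0.9$ there are $m$ indices with $|g_i|\geq\sqrt q/2$. With conditional probability at least $0.9$, the symmetric convex hull of the corresponding $x_i$ contains $cZ_{\log(m/n)}$, where $Z_s$ is the $L_s$-centroid body of the law of $x_1$ (\cite{DGT}, see also \cite{GHT}). By \cite{KM}, $|Z_s|^{1/n}\geq c\sqrt{s/n}$ for $1\leq s\leq\sqrt n$. On these events $|K_{N,G}|\geq(cq/\sqrt n)^n$.

By Paouris' inequality \cite{P} and Markov's inequality, with probability at least $0.8$ we have $\max_i|x_i|\leq C\sqrt n$ and $\sum_ie^{g_i^2/4}\leq15N$. In that case Jensen's inequality gives $\frac1n\sum_{i\in I}g_i^2\leq Cq$ whenever $|I|=n$. By Hadamard's inequality, the cone over any facet then has volume at most $(C\sqrt{qn})^n/n!\leq(C\sqrt{q/n})^n$. So with probability at least $\frac12$ there are at least $(c\sqrt q)^n$ facets.
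\end{proof}

\begin{proof}[Proof of Corollary \ref{COR_zero}]
Let $P$ be the intersection of the slabs $\{u:|\langle\theta,u\rangle|\leq t\}$ over a Poisson process with intensity $\frac12d\varphi(\theta)\,t^{p-1}dt$. Almost surely, both $P$ and the zero cell are simple polytopes. We claim that they have the same expected face numbers.

Take an independent Gaussian linear functional. Counting each face at its minimal vertex, $f_{n-k}=\sum_u\binom{\iota(u)}{n-k}$, where $u$ runs over the vertices and $\iota(u)$ is the number of increasing edges at $u$. For a given functional, $\iota(u)$ depends only on the $n$ hyperplanes through $u$. By the Mecke formula and the evenness of $\varphi$, the expected sum is in both models an integral over $n$-tuples of hyperplanes with respect to the same measure. The integrand is $\binom{\iota(u)}{n-k}$ times the probability that $u$ belongs to the polytope. In both models this probability is $\exp(-\frac1{2p}\int|\langle\theta,u\rangle|^pd\varphi(\theta))$, which proves the claim.

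Let $P_R$ be the intersection of the slabs with $t\leq R$. Given their number and directions, the variables $(t/R)^p$ are independent and uniform on $(0,1)$. So Theorem \ref{THM_main}, with $A=1$, bounds the expectation of $f_{n-k}(P_R)$ on the event that these directions span $\R^n$. Almost surely $P_R=P$ for large $R$, and Fatou's lemma finishes the proof.
\end{proof}

\end{document}
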